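\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{enumitem}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=red]{hyperref}
\setlist[description]{labelindent=1em,itemsep=1pt}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\OneRound}{\textsc{OneRound}}
\newcommand{\Recover}{\textsc{Recover}}
\DeclareMathOperator*{\E}{\mathbf{E}}
\DeclareMathOperator*{\median}{median}
\DeclareMathOperator{\poly}{poly}

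\title{Super-resolution and Sparse Continuous Fourier Transform\\
in Any Constant Dimension: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Super-resolution seeks to locate point sources more precisely than the aperture of an instrument would seem to allow. In Fourier terms, one must recover $k$ separated frequencies in $\R^d$ from noisy samples taken in a bounded cube. Jin, Liu and Song (SODA 2023) showed that, for constant $d$ and arbitrary noise, time and samples nearly linear in $k$ suffice.

We give a short, self-contained proof of their theorem. We hash with a random matrix close to a multiple of the identity, let the bins overlap, and treat each hashing as a table that can be queried at any frequency. No flat filter, geometric search, random matrix theory or second run of the algorithm is needed. The proof also gives smaller powers of $d$ in the duration and the error, and it removes the factor $k^{1-1/d}$ from the duration for signal reconstruction.
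\end{abstract}

\section{Introduction}

An imaging system sees only a bounded part of the Fourier transform of its object, and this limits the detail it can show. If the object consists of a few well-separated point sources, however, their positions can be computed far more precisely than this limit suggests. This is known as super-resolution.

We use the formulation of Jin, Liu and Song \cite{JLS23}. Write $e(z):=e^{2\pi\mathbf{i}z}$. An algorithm may sample, at points $t\in[0,T]^d$ of its choice, the signal
\[
x(t)=x^*(t)+g(t),\qquad x^*(t)=\sum_{i=1}^k x_i(t),\qquad x_i(t)=v_i\,e(f_i^\top t).
\]
The \emph{tones} $(v_i,f_i)\in\mathbb{C}\times[-F,F]^d$ are unknown and satisfy $\|f_i-f_j\|_2\ge\eta$ for $i\ne j$. The noise $g$ is any fixed square-integrable function. For a parameter $\delta\in(0,1)$, errors are compared with the \emph{noise level} $\N>0$, where
\[
\N^2:=\|g\|_T^2+\delta\sum_{i=1}^k|v_i|^2,\qquad
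\|g\|_T^2:=\frac1{T^d}\int_{[0,T]^d}|g(t)|^2\dd t .
\]

The main theorem of \cite{JLS23} recovers the tones with total squared error $\poly(d)\cdot\N^2$, at a cost nearly linear in $k$ for constant $d$. Its proof is long. It builds a flat periodized filter, hashes by a random rotation, locates frequencies by voting over coverings of balls, and refines them by solving a random linear system. It then clusters the results with a range tree and runs everything again to remove spurious tones. It is natural to ask:
\begin{center}
\emph{How much of this machinery does the theorem require?}
\end{center}
We show that Plancherel's theorem and elementary probability are enough.

\subsection{Our results}

Throughout, $L:=\lceil\log_2(2k/\delta)\rceil$ and $J:=\lceil\log_2(FT+4)\rceil$. The notation $\lesssim$ hides universal constants only, and never a dependence on $d$.

\begin{theorem}[Tone estimation, informal version of Theorem~\ref{thm:tone}]
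If $T\gtrsim d^2L/\eta$, then {\Recover} (Algorithm~\ref{alg:recover}) outputs $k$ tones $x_i'(t)=v_i'e(f_i'^\top t)$ with frequency separation $\eta/2$ such that, with probability $1-1/\poly(k)$,
\[
\sum_{i=1}^k\|x_i'-x_i\|_T^2\lesssim d^2\N^2 .
\]
It uses at most $(2d)^{O(d)}kL^{d+1}J\log J$ samples and $(2d)^{O(d)}kL^{d+2}J\log J$ time.
\end{theorem}

\begin{theorem}[Signal reconstruction, informal version of Theorem~\ref{thm:signal}]
For the same duration and with the same probability, $x':=\sum_i x_i'$ satisfies $\|x'-x\|_T^2\lesssim d^2\N^2$.
\end{theorem}

These results imply Theorems 1.1 and 1.2 of \cite{JLS23}. Table~\ref{tab:compare} lists the parameters that improve, and Remark~\ref{rem:compare} compares the formal statements in detail.

\begin{table}[ht]
\centering\small
\begin{tabular}{|l|l|l|l|}
\hline
{\bf Refs} & {\bf $\eta T$ for the tones} & {\bf $\eta T$ for the signal} & {\bf Squared error}\\ \hline
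\cite{JLS23} & $d^{4.5}\log d\cdot\log(kd/\delta)$ & $(d^{4.5}\log d+d^{1.5}k^{1-1/d})\log(kd/\delta)$ & $d^5\N^2$\\ \hline
This paper & $d^2\log(2k/\delta)$ & $d^2\log(2k/\delta)$ & $d^2\N^2$\\ \hline
\end{tabular}
\caption{Duration and error, up to universal constants.}
\label{tab:compare}
\end{table}

\subsection{Related works}

\subsubsection{Super-resolution with other goals}
Convex programming \cite{CF14}, matrix pencils \cite{Moi15} and tensor methods \cite{HK15,CM21} work for durations close to $1/\eta$. Those papers mainly ask how short the duration can be, and they do not aim for nearly linear time.

\subsubsection{Sparse Fourier transforms}
\noindent{\bf The discrete model.}
Our algorithm keeps the outline of \cite{GMS05,HIKP12a,HIKP12b}: hash the frequencies into bins, solve a one-sparse problem in each bin, and repeat. Multi-dimensional algorithms for frequencies on a grid include \cite{IK14,Kap16,CL26}.

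\medskip\noindent{\bf The continuous model.}
This outline was carried off the grid in \cite{BCGLS15} and by Price and Song \cite{PS15}, who introduced the present noise model for $d=1$. Their paper and \cite{JLS23} are the closest to ours. Chen \cite{Che21} obtains a cost polynomial in $d$ for noiseless signals. Kalavasis, Kothari, Li and Zampetakis \cite{KKLZ26} obtain such a cost by running a variant of \cite{PS15} along lines. They bound the error of each large tone by the largest noise value sampled, which differs from the total error bound studied here. Signals without a frequency gap are treated in \cite{CKPS16,CCSW26}. We know of no other proof of the theorem of \cite{JLS23}.

\subsection{Our techniques}

\subsubsection{Hashing and sampling}
\noindent{\bf The obstacles.}
In \cite{PS15,JLS23} the bins tile the torus, and the noise is bounded by a sum over all bins. This calls for a filter that is flat on almost a whole bin and has nearly optimal energy. Tones near the edge of a bin need separate treatment.

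\medskip\noindent{\bf Our approach.}
We use many overlapping bins, so that every frequency is close to the center of one. This lengthens the FFT but takes no extra samples. A power of the Dirichlet kernel, as in \cite{IK14,Kap16}, is then a good enough filter. As in \cite{HIKP12a,IK14}, we divide by its known response.

We never sum over bins. Instead, Plancherel's theorem assigns to each point $\xi\in\R^d$ a deterministic noise level $\mu(\xi)$, and the squares of these levels add up to $O(\N^2)$ over any $k$ separated points. Viewing a bin as a filtered signal and measuring energy in frequency windows are ideas from \cite{CKPS16}. The collision bound has the same two cases as in \cite{PS15,JLS23}. Our matrix has independent entries, which reduces it to a calculation in one dimension.

\subsubsection{Sparse recovery}
\noindent{\bf The obstacles.}
A frequency must be found with an error inversely proportional to an unknown signal-to-noise ratio. Moreover, bins with collisions produce large spurious tones, which must be kept out of the output.

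\medskip\noindent{\bf Our approach.}
Once a tone is isolated, its coordinates can be found one at a time. We use phase refinement at doubling scales, a known method \cite{Kit95,CLW16,CCW19}, whose last step already has the required precision.

We then treat each hashing as a table that answers a query at $\xi$ with a tone, and take medians over the tables as in CountSketch \cite{CCF02}. The main point is Lemma~\ref{lem:answer}. Either $\xi$ is next to a large true tone and most answers are accurate, or most answers that point back to $\xi$ are as small as $\mu(\xi)$. Which case holds does not depend on the hashing. One greedy pass therefore replaces clustering, the second run and the final pruning.

Finally, we deduce signal reconstruction with a band-limited majorant of the cube, under which the cross terms vanish. This is Selberg's approach to the large sieve (see \cite{Vaa85}), used for super-resolution in \cite{Moi15,Lia15,Li24}.

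\section*{Roadmap}
Section~\ref{sec:prelim} fixes the parameters. Section~\ref{sec:hash} isolates a tone, and Section~\ref{sec:locate} estimates it. Sections~\ref{sec:recovery} and~\ref{sec:signal} prove the two theorems, and Section~\ref{sec:conclusion} lists open questions. No result from the papers discussed above is assumed.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notations and parameters}
Let $[n]:=\{1,\dots,n\}$. The standard basis of $\R^d$ is $\bb_1,\dots,\bb_d$, and $f^{(j)}$ is the $j$-th coordinate of $f$. Put $\|\phi\|_\circ:=\min_{z\in\Z^d}\|\phi-z\|_\infty$. Arguments of complex numbers lie in $(-\pi,\pi]$, with $\arg0:=0$. Arithmetic, rounding, elementary functions and drawing a uniform real number take unit time.

We assume from now on that $T\ge C_0d^2L/\eta$ for a large universal constant $C_0$. Set
\[
\gamma:=\frac{\eta}{100\sqrt d},\qquad B:=\lceil800\,d\,k^{1/d}\rceil,\qquad
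K:=\text{the least power of two that is at least }16dBL .
\]
Then $K^d=(2d)^{O(d)}kL^d$, and
\begin{equation}\label{eq:duration}
\gamma T\ge\frac{C_0}{100}\,d^{1.5}L\ge300dL,\qquad \frac{\sqrt d}{T}\le\frac{\eta}{1000}.
\end{equation}
As in \cite{JLS23}, base points for sampling come from a slightly smaller cube, here $Q:=[\frac T{4d},\,T-\frac T{4d}]^d$. Its volume is $(1-\frac1{2d})^dT^d\ge T^d/2$.

\subsection{Probability tools}
Besides the inequalities of Markov and Chebyshev, we use the following bound.

\begin{lemma}[Hoeffding \cite{Hoe63}]\label{lem:hoeffding}
Given $n$ independent events of probability at least $p$ each, and $s>0$, the probability that at most $(p-s)n$ of them occur is at most $\exp(-2s^2n)$.
\end{lemma}

All medians are over an odd number of values. They are taken separately in each coordinate, and separately for real and imaginary parts. We use only that an interval containing more than half of the values contains their median.

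\section{Filter and hashing in multiple dimensions}\label{sec:hash}

This section leads to Lemma~\ref{lem:isolate}: the bin of any fixed point usually holds at most one tone and little noise.

\subsection{Construction and properties of the filter}

\begin{definition}[Filter]
Let $G$ be the probability mass function of the sum of $L$ independent uniform elements of $\{-B,\dots,B\}^d$. It is supported on $\|n\|_\infty\le BL$, and summing a geometric series gives
\begin{equation}\label{eq:filter}
\wh G(\phi):=\sum_{n\in\Z^d}G(n)\,e(n^\top\phi)
=\prod_{j\in[d]}\Big(\frac{\sin((2B+1)\pi\phi^{(j)})}{(2B+1)\sin(\pi\phi^{(j)})}\Big)^{L}.
\end{equation}
\end{definition}

\begin{lemma}[Filter]\label{lem:filter}
For every $\phi\in\R^d$:
\begin{description}
\item[Property I:] $|\wh G(\phi)|\le1$ and $|1-\wh G(\phi)|\le2\pi dBL\|\phi\|_\circ$.
\item[Property II:] If $\|\phi\|_\circ\ge\frac1{2B}$, then $|\wh G(\phi)|\le2^{-L}$.
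\end{description}
\end{lemma}
\begin{proof}
By periodicity, assume $\|\phi\|_\infty=\|\phi\|_\circ$. Property~I holds for each $e(n^\top\phi)$ with $G(n)>0$, and hence for their average. In Property~II some $j$ has $|\sin(\pi\phi^{(j)})|\ge2|\phi^{(j)}|\ge1/B$. That factor of \eqref{eq:filter} has modulus at most $2^{-L}$, and the others have modulus at most $1$.
\end{proof}

\subsection{Hashing into overlapping bins}

\begin{definition}[Hashing]\label{def:hash}
Let $\Sigma:=\beta(I+A)$, where $\beta:=2/(B\gamma)$ and the $d\times d$ matrix $A$ has independent entries uniform in $[-\frac1{2d},\frac1{2d}]$. The \emph{bins} are the points $\theta\in\{0,\frac1K,\dots,\frac{K-1}K\}^d$. For $\xi\in\R^d$, let $h(\xi)$ be the bin obtained by rounding $\Sigma\xi$ modulo $1$, so that $\|\Sigma\xi-h(\xi)\|_\circ\le\frac1{2K}$. The \emph{signal} and the \emph{response} of bin $\theta$ are
\[
u_\theta(t):=\sum_nG(n)\,e(-n^\top\theta)\,x(t+\Sigma^\top n)\quad(t\in Q),
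\qquad H_\theta(f):=\wh G(\Sigma f-\theta).
\]
\end{definition}

The map $x\mapsto u_\theta$ multiplies $e(f^\top t)$ by $H_\theta(f)$. Every row and column of $A$ has $\ell_1$-norm at most $1/2$, so
\begin{equation}\label{eq:distortion}
\tfrac12\beta\|y\|_\infty\le\|\Sigma y\|_\infty\le\tfrac32\beta\|y\|_\infty\qquad(y\in\R^d),
\end{equation}
and the same holds for $\Sigma^\top$. In particular $\|\Sigma^\top n\|_\infty\le3L/\gamma\le T/(4d)$ when $G(n)>0$, so all samples lie in $[0,T]^d$. For a given $t$, the values $u_\theta(t)$ for all bins are obtained from $(2BL+1)^d\le K^d$ samples by one FFT of size $K^d$.

\begin{lemma}[Response of a bin]\label{lem:response}
Fix $\xi,f\in\R^d$ and let $H:=H_{h(\xi)}$.
\begin{description}
\item[Property I:] If $\|f-\xi\|_\infty\le3/T$, then $|H(f)|\ge1/2$ for every choice of $\Sigma$.
\item[Property II:] If $\|f-\xi\|_\infty>\gamma$, then $\Pr_\Sigma[\,|H(f)|>2^{-L}\,]\le\frac1{100k}$.
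\end{description}
\end{lemma}
\begin{proof}
In Property~I, \eqref{eq:distortion} gives $\|\Sigma f-h(\xi)\|_\circ\le\frac1{2K}+\frac9{B\gamma T}$. By Lemma~\ref{lem:filter} and \eqref{eq:duration}, $|1-H(f)|\le\frac\pi{16}+\frac{18\pi}{300}<\frac12$.

For Property~II, put $y:=f-\xi$ and $r:=\beta\|y\|_\infty>2/B$. By Lemma~\ref{lem:filter}, $|H(f)|>2^{-L}$ implies $\|\Sigma y\|_\circ<\frac1{2B}+\frac1{2K}\le\frac1B$. If $r\le1/3$ this cannot happen, because \eqref{eq:distortion} gives $1/B<\|\Sigma y\|_\infty\le1/2$.

If $r>1/3$, choose $l$ with $|y^{(l)}|=\|y\|_\infty$ and condition on all columns of $A$ except the $l$-th. The coordinates of $\Sigma y$ are now independent, and each is uniform on an interval of length $r/d$. The points of such an interval within $1/B$ of an integer have measure at most $(r/d+1)\cdot2/B$. So each coordinate is that close to an integer with probability at most $(1+3d)\cdot2/B\le8d/B$. All $d$ of them are with probability at most $(8d/B)^d\le\frac1{100k}$.
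\end{proof}

\subsection{Error due to noise and to other tones}

\begin{definition}[Local noise level]\label{def:mu}
Extend $g$ by zero outside $[0,T]^d$, and let $\wh g(f):=\int g(t)e(-f^\top t)\dd t$. By Plancherel's theorem, the measure $\nu(S):=T^{-d}\int_S|\wh g|^2$ on $\R^d$ has total mass $\|g\|_T^2\le\N^2$. For $\xi\in\R^d$ let
\[
W_\xi:=\xi+[-\gamma,\gamma]^d,\qquad \mu(\xi):=220\sqrt{\nu(W_\xi)+\N^2/k}.
\]
The window $W_\xi$ lies within Euclidean distance $\eta/100$ of $\xi$, so it contains at most one $f_i$. We call $(v_i,f_i)$ the \emph{resident} of $\xi$. If there is no such $i$, the resident is $(0,0)$.
\end{definition}

The algorithm does not need to know $\mu$.

\begin{lemma}[Isolation]\label{lem:isolate}
Fix $\xi\in\R^d$ with resident $(v,f)$. With probability at least $0.98$ over $\Sigma$,
\begin{equation}\label{eq:clean}
\big|u_{h(\xi)}(t)-vH_{h(\xi)}(f)\,e(f^\top t)\big|\le\mu(\xi)
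\end{equation}
holds for all $t\in Q$ outside a set of volume at most $T^d/400$.
\end{lemma}
\begin{proof}
Write $H:=H_{h(\xi)}$ and $\sigma:=\mu(\xi)/220$. The difference in \eqref{eq:clean} equals $z_1(t)+z_2(t)$, where
\[
z_1(t):=\sum_{i:\,f_i\notin W_\xi}H(f_i)\,x_i(t),\qquad
z_2(t):=\sum_nG(n)\,e(-n^\top h(\xi))\,g(t+\Sigma^\top n).
\]
By Lemma~\ref{lem:response} and a union bound, with probability at least $0.99$ every term of $z_1$ has $|H(f_i)|\le2^{-L}\le\frac{\delta}{2k}$. Cauchy--Schwarz then gives $|z_1(t)|\le\frac\delta{2k}\sum_i|v_i|\le\N/\sqrt k\le\sigma$ for all $t$.

The function $z_2$ is defined on all of $\R^d$ and has Fourier transform $H\wh g$. By Plancherel's theorem and Lemma~\ref{lem:response},
\[
\E_\Sigma\Big[\frac1{T^d}\int_{\R^d}|z_2|^2\Big]=\int\E_\Sigma\big[|H|^2\big]\dd\nu
\le\nu(W_\xi)+\Big(\frac1{100k}+4^{-L}\Big)\N^2\le\sigma^2 .
\]
So $T^{-d}\int|z_2|^2\le(10\sigma)^2$ with probability at least $0.99$. When both events occur, $T^{-d}\int_Q|z_1+z_2|^2\le(11\sigma)^2=\mu(\xi)^2/400$, and Markov's inequality in $t$ gives the claim.
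\end{proof}

\section{Locate signal}\label{sec:locate}

We now decode one tone from every bin. Lemma~\ref{lem:answer} describes what the resulting table says about a given point.

\subsection{Algorithm}

Consider the scales $\tau\in\{2^{-J}T/4,\dots,T/8,T/4\}$. The smallest is at most $1/(4F)$. For $j\in[d]$ let $Q_{j,\tau}:=\{t\in Q:t+\tau\bb_j\in Q\}$. Since $\tau$ is at most half the side of $Q$, this box has volume at least $T^d/4$. Let $m=\Theta(\log(dJ))$ be a sufficiently large odd integer.

\begin{algorithm}[ht]
\caption{{\OneRound}. All random choices are independent.}\label{alg:round}
\begin{algorithmic}[1]
\State Draw $\Sigma$ as in Definition~\ref{def:hash}, and a uniform point $t_0\in Q$.
\State For each $j\in[d]$ and each scale $\tau$, draw a list $S_{j,\tau}$ of $m$ uniform points of $Q_{j,\tau}$.
\State Evaluate all $u_\theta$ at $t_0$, and at $t$ and $t+\tau\bb_j$ for all $j$, $\tau$ and $t\in S_{j,\tau}$.
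\For{each bin $\theta$}
  \State $\wt f\gets0\in\R^d$.
  \For{each $j\in[d]$, and each scale $\tau$ in increasing order}
    \State $\displaystyle\wt f^{(j)}\gets\wt f^{(j)}+\frac1{2\pi\tau}\median_{t\in S_{j,\tau}}\ \arg\Big(u_\theta(t+\tau\bb_j)\,\overline{u_\theta(t)}\,e(-\tau\wt f^{(j)})\Big)$.\label{line:update}
  \EndFor
  \State $\wt v\gets u_\theta(t_0)\big/\big(H_\theta(\wt f)\,e(\wt f^\top t_0)\big)$, or $0$ if the denominator vanishes.
  \State Store $(\wt v,\wt f)$ in bin $\theta$.
\EndFor
\end{algorithmic}
\end{algorithm}

A \emph{round} is one execution of Algorithm~\ref{alg:round}. Its \emph{answer at $\xi$} is the tone $(\wt v,\wt f)$ stored in bin $h(\xi)$. The round \emph{confirms} $\xi$ if this answer satisfies $\|\wt f-\xi\|_\infty\le1/T$.

\subsection{Performance guarantees}

In this subsection $\xi\in\R^d$ is fixed, with resident $(v,f)$ and answer $(\wt v,\wt f)$. We abbreviate $u:=u_{h(\xi)}$, $H:=H_{h(\xi)}$, $\mu:=\mu(\xi)$ and $w:=vH(f)$.

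\begin{lemma}[Location]\label{lem:good}
With probability at least $0.96$ the round is \emph{good at $\xi$}, which means that both of the following hold.
\begin{description}
\item[Property I:] $|u(t_0)-w\,e(f^\top t_0)|\le\mu$.
\item[Property II:] If $|w|\ge4\mu$, then $\|\wt f-f\|_\infty\le2\mu/(|w|T)$.
\end{description}
\end{lemma}
\begin{proof}
Fix a $\Sigma$ for which the conclusion of Lemma~\ref{lem:isolate} holds, and call $t$ \emph{clean} if it satisfies \eqref{eq:clean}. The point $t_0$ is clean with probability at least $0.995$. For $t\in S_{j,\tau}$, each of $t$ and $t+\tau\bb_j$ is uniform in a box of volume at least $T^d/4$, so both are clean with probability at least $0.98$. By Lemma~\ref{lem:hoeffding} and the choice of $m$, with probability at least $0.99$ such clean pairs form a majority in all $d(J+1)$ lists. The total failure probability, including that of $\Sigma$, is below $0.04$. Assume that nothing fails. Then Property~I holds.

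Let $|w|\ge4\mu$. At a clean point, the phases of $u(t)$ and $w\,e(f^\top t)$ differ by at most $\arcsin(\mu/|w|)\le\pi\mu/(2|w|)$. Suppose that $|\wt f^{(j)}-f^{(j)}|\le\frac1{4\tau}$ before the update at scale $\tau$. This is true at the smallest scale, since $|f^{(j)}|\le F$. For a clean pair, the argument in Line~\ref{line:update} is congruent modulo $2\pi$ to
\[
2\pi\tau(f^{(j)}-\wt f^{(j)})+\zeta,\qquad\text{where }|\zeta|\le\pi\mu/|w|\le\pi/4 .
\]
This number lies in $[-\frac{3\pi}4,\frac{3\pi}4]$, so it equals the argument. The median therefore has the same form, and after the update
\[
|\wt f^{(j)}-f^{(j)}|\le\frac{\mu}{2|w|\tau}\le\frac1{8\tau}.
\]
This is the hypothesis for scale $2\tau$. At the last scale $\tau=T/4$, the first inequality is Property~II.
\end{proof}

\begin{definition}[Anchored point]
A point $\xi$ is \emph{anchored at $i\in[k]$} if $\|\xi-f_i\|_\infty\le2/T$ and $|v_i|\ge8\mu(\xi)$. In that case $(v_i,f_i)$ is the resident of $\xi$, so $i$ is unique. This notion involves no randomness.
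\end{definition}

\begin{lemma}[Answers of a good round]\label{lem:answer}
Suppose that the round is good at $\xi$.
\begin{description}
\item[Property I:] If $\xi$ is anchored at $i$, then
\[
\|\wt f-f_i\|_\infty\le\frac{4\mu}{|v_i|T}\le\frac1{2T},\qquad|\wt v-v_i|\le53d\mu,\qquad|\wt v|\ge\frac{|v_i|}4 .
\]
\item[Property II:] If $\xi$ is not anchored and the round confirms $\xi$, then $|\wt v|\le18\mu$.
\end{description}
\end{lemma}
\begin{proof}
Let $\xi$ be anchored at $i$. Lemma~\ref{lem:response} gives $|w|\ge|v_i|/2\ge4\mu$, and the bound on $\wt f$ follows. Hence $\|\wt f-\xi\|_\infty\le3/T$ and $\frac12\le|H(\wt f)|\le1$. In particular $|\wt v|\ge|u(t_0)|\ge|w|-\mu\ge|v_i|/4$. Next consider
\[
\Phi(y):=H(y)\,e(y^\top t_0)=\sum_nG(n)\,e(-n^\top h(\xi))\,e\big(y^\top(t_0+\Sigma^\top n)\big).
\]
This function is $2\pi dT$-Lipschitz for the $\ell_\infty$-norm, because $t_0+\Sigma^\top n\in[0,T]^d$. Since $\wt v=u(t_0)/\Phi(\wt f)$,
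\[
|\wt v-v_i|\le2\,|u(t_0)-v_i\Phi(f_i)|+2|v_i|\,|\Phi(f_i)-\Phi(\wt f)|\le2\mu+16\pi d\mu\le53d\mu .
\]

For Property~II, suppose that $|w|\ge8\mu$. Then the resident is a true tone $(v_i,f_i)$ with $|v_i|\ge8\mu$, and $\|f_i-\xi\|_\infty\le\|f_i-\wt f\|_\infty+\|\wt f-\xi\|_\infty\le2/T$. So $\xi$ would be anchored. Thus $|w|<8\mu$. Confirmation gives $|H(\wt f)|\ge1/2$ by Lemma~\ref{lem:response}, so $|\wt v|\le2(|w|+\mu)\le18\mu$.
\end{proof}

\section{Sparse recovery}\label{sec:recovery}

Here we combine independent rounds and prove Theorem~\ref{thm:tone}.

\subsection{Algorithm}

Fix a constant $c>0$, and let $R=\Theta(\log K^d)$ be an odd integer whose implied constant is large enough in terms of $c$.

\begin{algorithm}[ht]
\caption{{\Recover}}\label{alg:recover}
\begin{algorithmic}[1]
\State Run $R$ independent rounds. Call the $RK^d$ stored frequencies \emph{candidates}.
\State Call a candidate a \emph{survivor} if at least $3R/4$ rounds confirm it.
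\For{each survivor $\xi$, with answers $(\wt v_r,\wt f_r)_{r\in[R]}$ at $\xi$}
  \State $f'(\xi)\gets\median_r\wt f_r$,\quad $v'(\xi)\gets\median_r\wt v_r$,\quad $s(\xi)\gets\median_r|\wt v_r|$.
\EndFor
\For{each survivor $\xi$ in decreasing order of its \emph{score} $s(\xi)$, until $k$ are accepted}
  \State Accept $\xi$ if $\|f'(\xi)-f'(\xi')\|_2\ge\eta/2$ for every $\xi'$ accepted so far.
\EndFor
\State Output $(v'(\xi),f'(\xi))$ for every accepted $\xi$.
\State Pad the output to $k$ tones with tones of magnitude zero, keeping separation $\eta/2$.
\end{algorithmic}
\end{algorithm}

\subsection{Merging the rounds}

Let $\mathcal E$ be the event that, for each $\xi$ among the candidates and the true frequencies, more than $3R/4$ rounds are good at $\xi$.

\begin{lemma}[Success probability]\label{lem:event}
$\Pr[\mathcal E]\ge1-(2k)^{-c}$.
\end{lemma}
\begin{proof}
A candidate is determined by its own round. Conditioned on that round it is a fixed point, and the other $R-1$ rounds are independently good at it with probability at least $0.96$ each. A true frequency is a fixed point from the start. By Lemma~\ref{lem:hoeffding} and a union bound, $\mathcal E$ fails with probability at most $(RK^d+k)\exp(-\Omega(R))$. This is at most $(2k)^{-c}$, since $K^d\ge2k$.
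\end{proof}

From now on we assume $\mathcal E$. Let $D_i$ be the Euclidean ball of radius $0.56\eta$ around $f_i$, and put $\mu_i:=220\sqrt{\nu(D_i)+\N^2/k}$. Then
\begin{equation}\label{eq:mui}
\mu(\xi)\le\mu_i\ \text{ whenever }\|\xi-f_i\|_2\le0.55\eta,
\qquad\text{and}\qquad\sum_{i\in[k]}\mu_i^2\lesssim\N^2 .
\end{equation}
The first claim holds because $W_\xi\subseteq D_i$. The second holds because no point $y$ lies in three of the balls. Indeed, their three centers would satisfy $3\eta^2\le\sum_{i<j}\|f_i-f_j\|_2^2\le3\sum_i\|f_i-y\|_2^2\le9(0.56\eta)^2<3\eta^2$.

\begin{lemma}[Survivors]\label{lem:survivor}
Every survivor $\xi$ has $\|f'(\xi)-\xi\|_\infty\le1/T$. Moreover:
\begin{description}
\item[Property I:] If a survivor $\xi$ is anchored at $i$, then
\[
\|f'(\xi)-f_i\|_\infty\le\frac{4\mu(\xi)}{|v_i|T}\le\frac1{2T},\qquad|v'(\xi)-v_i|\le75d\mu(\xi),\qquad s(\xi)\ge\frac{|v_i|}4 .
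\]
\item[Property II:] If a survivor $\xi$ is not anchored, then $s(\xi)\le18\mu(\xi)$ and $|v'(\xi)|\le26\mu(\xi)$.
\item[Property III:] If $|v_i|\ge8\mu_i$, then some survivor is anchored at $i$.
\end{description}
\end{lemma}
\begin{proof}
For a survivor $\xi$, more than half of the rounds both confirm $\xi$ and are good at $\xi$. So the confirmation bound and the bounds of Lemma~\ref{lem:answer} pass to the medians, with a loss of $\sqrt2$ for the complex median. This proves everything except Property~III.

If $|v_i|\ge8\mu_i$, then by \eqref{eq:mui} every point within $\ell_\infty$-distance $2/T$ of $f_i$ is anchored at $i$. By Lemma~\ref{lem:answer}, a round that is good at $f_i$ stores a candidate $\xi$ within $\frac1{2T}$ of $f_i$. Every round that is good at $\xi$ answers within $\frac1{2T}$ of $f_i$, and so confirms $\xi$. Hence $\xi$ survives.
\end{proof}

\subsection{Selecting the tones}

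Call $i\in[k]$ \emph{found} if some accepted survivor is anchored at $i$. That survivor is unique, because two of them would have estimates $f'$ within distance $\sqrt d/T<\eta/2$. Give its output tone the index $i$. Distribute the remaining indices arbitrarily among the remaining output tones, each of which is padding or comes from a survivor that is not anchored.

Write $(v_i',f_i')$ for the $i$-th output tone and $\xi_i$ for its survivor. Put
\[
\eps_i:=\mu_i+\mu(\xi_i),
\]
omitting the second term for a padding tone. The $\xi_i$ are at least $\eta/2-2\sqrt d/T$ apart, so their windows are disjoint and $\sum_i\mu(\xi_i)^2\lesssim\N^2$. Together with \eqref{eq:mui}, this gives
\begin{equation}\label{eq:budget}
\sum_{i\in[k]}\eps_i^2\lesssim\N^2 .
\end{equation}

\begin{lemma}[Missed and spurious tones are small]\label{lem:missed}
If $i$ is not found, then $|v_i'|\le26\eps_i$ and $|v_i|\le72\eps_i$.
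\end{lemma}
\begin{proof}
The first bound is Property~II of Lemma~\ref{lem:survivor}. For the second we may assume $|v_i|>72\mu_i$. Then some survivor $\xi^*$ is anchored at $i$, and $s(\xi^*)\ge|v_i|/4>18\mu_i$.

Suppose that the greedy pass reaches $\xi^*$. Then some accepted $\xi$, either $\xi^*$ itself or one that blocks it, has $s(\xi)\ge s(\xi^*)$ and $\|f'(\xi)-f'(\xi^*)\|_2<\eta/2$. By Lemma~\ref{lem:survivor} and \eqref{eq:duration},
\[
\|\xi-f_i\|_2\le\eta/2+1.5\sqrt d/T\le0.55\eta .
\]
Thus $s(\xi)>18\mu_i\ge18\mu(\xi)$, so $\xi$ is anchored at some $j$. As $\|f_j-f_i\|_2\le0.55\eta+2\sqrt d/T<\eta$, we have $j=i$. So $i$ is found, a contradiction.

Hence the pass accepts $k$ survivors before reaching $\xi^*$, and there is no padding. The survivor $\xi_i$ is one of these $k$ and is not anchored. Therefore $|v_i|/4\le s(\xi^*)\le s(\xi_i)\le18\mu(\xi_i)$.
\end{proof}

\subsection{Main result}

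\begin{theorem}[Tone estimation]\label{thm:tone}
Let $T\ge C_0d^2L/\eta$ and let $c>0$ be any constant. {\Recover} takes
\[
(2d)^{O(d)}\cdot kL^d\log(2kL)\cdot J\log J
\]
non-adaptive samples in $[0,T]^d$ and runs in time $(2d)^{O(d)}\cdot kL^{d+2}\cdot J\log J$. With probability at least $1-(2k)^{-c}$, there are an indexing $\{(v_i',f_i')\}_{i\in[k]}$ of its output and numbers $\eps_i>0$ with $\sum_i\eps_i^2\lesssim\N^2$ such that:
\begin{description}
\item[Property I (magnitudes):] $|v_i'-v_i|\lesssim d\eps_i\lesssim d\N$ for every $i$.
\item[Property II (frequencies):] $\|f_i'-f_i\|_2\le4\sqrt d/(\rho_iT)$ for every $i$ whose signal-to-noise ratio $\rho_i:=|v_i|/\eps_i$ exceeds $72$.
\item[Property III (total error):] $\sum_{i\in[k]}\|x_i'-x_i\|_T^2\lesssim d^2\N^2$, where $x_i'(t):=v_i'e(f_i'^\top t)$.
\item[Property IV (separation):] $\|f_i'-f_j'\|_2\ge\eta/2$ for all $i\ne j$.
\end{description}
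\end{theorem}
\begin{proof}
{\bf Guarantees.}
We work on the event $\mathcal E$ of Lemma~\ref{lem:event}, with the indexing and the $\eps_i$ of \eqref{eq:budget}. Property~IV holds by construction. Property~I follows from Lemma~\ref{lem:survivor} if $i$ is found, and from Lemma~\ref{lem:missed} if not. If $\rho_i>72$, then $i$ is found by Lemma~\ref{lem:missed}, and Lemma~\ref{lem:survivor} gives Property~II. For a found $i$ and any $t\in\R^d$, Lemma~\ref{lem:survivor} also gives
\begin{equation}\label{eq:pointwise}
|x_i'(t)-x_i(t)|\le|v_i'-v_i|+2\pi|v_i|\,\|f_i'-f_i\|_\infty\|t\|_1\lesssim\eps_i\,(d+\|t\|_1/T).
\end{equation}
On $[0,T]^d$ this is $O(d\eps_i)$. For the other $i$ we have $|x_i'(t)-x_i(t)|\le98\eps_i$. Now \eqref{eq:budget} gives Property~III.

\smallskip\noindent{\bf Sample complexity.}
A round evaluates the bins at $O(dJ\log(dJ))$ points, using at most $K^d=(2d)^{O(d)}kL^d$ samples for each. There are $R=O(d\log(2d)\log(2kL))$ rounds.

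\smallskip\noindent{\bf Running time.}
Note that $\log(2kL)\lesssim L$. The filter $G$ is a product of $d$ copies of a one-dimensional filter, which prefix sums compute in $O(BL^2)$ time. Each evaluation point costs one FFT, or $O(K^d\log K^d)$ time, and these costs add up to the stated bound. The decoding costs no more, using linear-time medians and formula \eqref{eq:filter}. Looking up all answers at all candidates and sorting the survivors takes $O(d^2R^2K^d)$ time.

For the greedy pass, store the accepted frequencies in a balanced search tree, keyed by their half-open cell in a grid of side $\eta/(2\sqrt d)$. A cell holds at most one of them, and each test inspects $(2d)^{O(d)}$ cells. So the pass takes $(2d)^{O(d)}RK^d\log(2k)$ time. The padding frequencies can be placed $\eta$ apart on the first axis, beyond all accepted ones.
\end{proof}

\begin{remark}[Comparison with the formal statement in \cite{JLS23}]\label{rem:compare}
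Theorem 1.1 of \cite{JLS23} is formalized in Section~7 of that paper by the same four properties. The factors in Properties I--III are $d^{2.5},d^2,d^5$ there and $d,\sqrt d,d^2$ here, up to universal constants. Two conventions need a comment.

\emph{Signal-to-noise ratio.} In \cite{JLS23}, $\rho_i$ is defined through the noise in that paper's own bins, and the lemmas behind Property~II assume that it exceeds a constant. Some such assumption is necessary, since $g=-x_i$ erases a tone. The form that does not refer to an algorithm is $\|f_i'-f_i\|_2\le\poly(d)\,\N/(|v_i|T)$ whenever $|v_i|\gtrsim\N$. It is stated this way in an earlier arXiv version of \cite{JLS23}, and for $d=1$ in \cite{PS15}. It follows from our Property~II because $\eps_i\lesssim\N$.

\emph{Bandwidth.} The analysis in \cite{JLS23} yields a factor $\log(FT)$, which its final statement writes as $\log(F/\eta)$.\footnote{For unbounded $T$ the factor $\log(FT)$ is necessary, as noted in \cite{PS15}. Take $k=d=v_1=1$ and a small constant $\delta$, and let $g$ round $x^*(t)$ to a fixed fine grid in $\mathbb C$. Each sample then carries $O(1)$ bits, while Property~II distinguishes $\Omega(FT)$ frequencies.} Our bounds take that form whenever $\eta T\le(2dkL)^{O(1)}$, a range that includes all durations in Table~\ref{tab:compare}. To see this, let $J_0:=\log_2(F/\eta+4)$. Separation forces $k\le(2\sqrt dF/\eta+1)^d$, so $\log k\lesssim d^2J_0$ and $J\lesssim d^2J_0+\log L$. If $L\le k$, then $J\lesssim d^2J_0$. If $L>k$, then $\log(2kL)\,J\log J\le\poly(d)\,J_0\log J_0\cdot\log^3L$, and $\log^3L\lesssim L$. In both cases we use $(2d)^{O(d)}kL^{d+1}J_0\log J_0$ samples and $(2d)^{O(d)}kL^{d+3}J_0\log J_0$ time, which is within the bounds of \cite{JLS23}.
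\end{remark}

\section{From tone estimation to signal estimation}\label{sec:signal}

To prove Theorem~\ref{thm:signal}, we replace the uniform distribution on the cube by one under which separated frequencies are exactly orthogonal.

\subsection{A band-limited majorant}

\begin{lemma}[Majorant]\label{lem:majorant}
There is a random vector $t\in\R^d$ with the following properties.
\begin{description}
\item[Property I:] Its density is at least $1/(2T^d)$ on $[0,T]^d$.
\item[Property II:] $\E[e(y^\top t)]=0$ whenever $\|y\|_2>\eta/100$.
\item[Property III:] $\E[\|t\|_1^2]\lesssim d^2T^2$.
\end{description}
\end{lemma}
\begin{proof}
Let $Y$ have density proportional to $(\sin(\pi\gamma z/2)/z)^4$ for $z\in\R$. Its Fourier transform is a multiple of the fourfold convolution of the indicator of $[-\gamma/4,\gamma/4]$, so it vanishes outside $[-\gamma,\gamma]$. By scaling, $\E[Y^2]\lesssim\gamma^{-2}$. Let $\lambda:=T/(8d)$, and let $U$ be uniform on $[-\lambda,T+\lambda]$ and independent of $Y$. Take the coordinates of $t$ to be independent copies of $U+Y$.

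Property~II holds because $\|y\|_2>\eta/100$ implies $\|y\|_\infty>\gamma$. Property~III holds because $\E[(U+Y)^2]\lesssim T^2$. By Chebyshev's inequality and \eqref{eq:duration}, $\Pr[|Y|>\lambda]=O(d^2/(\gamma T)^2)\le\frac1{4d}$ for large $C_0$. So on $[0,T]$ the density of $U+Y$ is at least $\Pr[|Y|\le\lambda]/(T+2\lambda)\ge(1-\frac1{4d})^2/T$. Property~I follows from $(1-\frac1{4d})^{2d}\ge\frac12$.
\end{proof}

\subsection{Main result}

\begin{theorem}[Signal reconstruction]\label{thm:signal}
Let $T\ge C_0d^2L/\eta$. With probability at least $1-(2k)^{-c}$, the output of {\Recover} satisfies the conclusions of Theorem~\ref{thm:tone}, and $x':=\sum_{i\in[k]}x_i'$ satisfies $\|x'-x\|_T^2\lesssim d^2\N^2$.
\end{theorem}
\begin{proof}
Assume $\mathcal E$, let $M$ be the set of found indices, and write
\[
x'-x^*=\sum_{i\in M}(x_i'-x_i)+\sum_{i\notin M}x_i'-\sum_{i\notin M}x_i .
\]
Within each of the three sums, frequencies from different terms are at least $\eta/2$ apart. For the first sum this uses $\|f_i'-f_i\|_2\le\sqrt d/(2T)$. So the terms of each sum are orthogonal with respect to the random $t$ of Lemma~\ref{lem:majorant}, and
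\[
\|x'-x^*\|_T^2\le2\E\big[|x'(t)-x^*(t)|^2\big]
\le6\sum_{i\in M}\E\big[|x_i'(t)-x_i(t)|^2\big]+6\sum_{i\notin M}\big(|v_i'|^2+|v_i|^2\big).
\]
By \eqref{eq:pointwise}, Property~III of Lemma~\ref{lem:majorant} and Lemma~\ref{lem:missed}, the right side is $O(d^2\sum_i\eps_i^2)=O(d^2\N^2)$. Finally, $\|x^*-x\|_T=\|g\|_T\le\N$.
\end{proof}

\section{Conclusion and future directions}\label{sec:conclusion}

We have derived the theorem of Jin, Liu and Song from an isolation lemma, a phase-doubling loop and a greedy pass over medians. Two questions raised in \cite{JLS23} are not settled by this proof.

\medskip\noindent{\bf Approximation ratio.}
The budget \eqref{eq:budget} does not depend on the dimension. A factor $d$ enters only when a frequency error is turned into a phase error, in Lemma~\ref{lem:answer} and in \eqref{eq:pointwise}. Can an equally simple decoder achieve total squared error $O(\N^2)$?

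\medskip\noindent{\bf Sample complexity.}
The factor $(2d)^{O(d)}L^d$ comes from the support of the filter. We do not know whether it can be made polynomial in $d$ and $L$ while keeping the duration and the total error bound of Theorem~\ref{thm:tone}.

\end{document}
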